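\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A sharp threshold for the number of sparse representations in unions of orthonormal bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a union of $q+1$ real orthonormal bases with mutual coherence $\mu$. By the spark bound of Gribonval and Nielsen, a signal has at most one representation with fewer than $(\frac12+\frac1{2q})/\mu$ terms. Constructions of Shen et al.\ and of Zhang and Ge show, for $q$ a power of two, that uniqueness can fail at this level. We determine, for every $q\ge1$, how far the level can be raised if boundedly many representations are allowed. The number of representations with at most $c/\mu$ terms has a bound depending only on $q$ and $c$ if and only if $c<\sqrt2-\frac12+\frac1{2q}$. This constant cannot be increased even for mutually unbiased bases. We also show that the largest possible number of representations with at most $(\frac12+\frac1{2q})/\mu$ terms is exactly $2q+2$.
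\end{abstract}

\section{Introduction}
A basic task in signal processing is to write a vector $v\in\mathbb{R}^n$ as a combination of a few vectors from a given redundant family.
\begin{definition}
A dictionary of $\mathbb{R}^n$ is a matrix $D=[d_1,\dots,d_N]$ of rank $n$ with unit columns. A representation of $v$ is a vector $x$ with $Dx=v$. It is $K$-sparse if the number $\|x\|_0$ of its nonzero entries is at most $K$.
\end{definition}
The sparsest representations are the solutions of
\begin{align}\label{eq1}
\min_x\|x\|_0\text{ subject to }Dx=v.
\end{align}
\begin{definition}
The mutual coherence of $D$ is $\mu(D)=\max_{i\ne j}|\langle d_i,d_j\rangle|$. The spark $\eta(D)$ is the least value of $\|z\|_0$ over all nonzero $z\in\ker(D)$.
\end{definition}
A union of at least two orthonormal bases has $\mu(D)\ge1/\sqrt n$, and the bases are called mutually unbiased when equality holds.

If $K<\eta(D)/2$, then $K$-sparse representations are unique \cite{DE2003}. For a union of $q+1$ orthonormal bases, Gribonval and Nielsen \cite{GN2003} proved
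\begin{align}\label{eq2}
\eta(D)\ge\Big(1+\frac1q\Big)\frac1{\mu(D)},
\end{align}
the case $q=1$ being due to Elad and Bruckstein \cite{EB2002}. For $q=2^r$, Shen et al.\ \cite{SYSL2022} attained (\ref{eq2}) in dimensions $q^2$ and $q^4$, and Zhang and Ge \cite{ZG2024} attained it in every dimension $q^{2t}$. Thus the spark bound leaves no room for a better uniqueness theorem. We ask how many representations there can be once uniqueness is lost.
\begin{definition}
The list size $L(D,K)$ is the supremum, over $v\in\mathbb{R}^n$, of the number of $K$-sparse representations of $v$.
\end{definition}
The construction of Zhang and Ge shows that the list size can be large well below the spark. Their dictionary consists of the standard vectors $e_u$ and vectors $B_{a,b}$, where $a\in\mathbb{F}_q$ and $b,u\in\mathbb{F}_{q^{2t}}$. They prove that
\[\sum_{a\in\mathbb{F}_q}\sum_{b\in S}B_{a,b}=\sum_{u\in S}e_u,\]
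where $S$ is the kernel of the trace from $\mathbb{F}_{q^t}$ to $\mathbb{F}_q$. Coordinatewise multiplication by the additive character $\chi_w$ of $\mathbb{F}_{q^{2t}}$ sends $B_{a,b}$ to $B_{a,b+w}$. Hence
\[\sum_{u\in S}e_u=\sum_{u\in S}(1-\chi_w(u))e_u+\sum_{a\in\mathbb{F}_q}\sum_{b\in w+S}B_{a,b}.\]
If $t\ge2$, then $\chi_w$ is nontrivial on $S$ for at least half of all $w$. So one signal has at least $q^{t+1}/2\ge\sqrt n$ representations with $(1+\frac1{2q})/\mu(D)$ terms. This suggests the following problem.
\begin{problem}\label{problem}
Given $q$, for which $c>0$ is $L(D,c/\mu(D))$ bounded over all unions $D$ of $q+1$ orthonormal bases, in all dimensions?
\end{problem}
List sizes in sparse approximation were introduced by Abo Khamis et al.\ \cite{AGNR2014}. Their coherence bounds allow an approximation error, but they restrict the overlap of the supports and need $\mu(D)<1/(2K-1)$ or a stronger condition. In that range exact representations are already unique. Dragotti and Lu \cite{DL2014} gave an algorithm that lists all representations with fewer than $\sqrt2/\mu(D)$ terms in the pair formed by the Fourier and standard bases. It is based on Prony's method and does not apply to arbitrary pairs.

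In this paper, we solve Problem~\ref{problem} for every $q\ge1$. Put
\[\rho_q=\sqrt2-\frac12+\frac1{2q}.\]
\begin{theorem}\label{thm1}
There is an absolute constant $C$ such that, for $q\ge1$, $0<\varepsilon\le\frac12$ and every union $D$ of $q+1$ orthonormal bases of $\mathbb{R}^n$,
\[L\Big(D,\frac{\rho_q-\varepsilon}{\mu(D)}\Big)\le\exp(Cq^4\varepsilon^{-6}).\]
\end{theorem}
The constant $\rho_q$ is optimal, even if only the sparsest representations are counted, and also if the bases are required to be mutually unbiased.
\begin{theorem}\label{thm2}
Let $q\ge1$.
\begin{enumerate}
\item For every power of two $M\ge4$, there are a union $D$ of $q+1$ orthonormal bases of some $\mathbb{R}^n$ and a signal $v$ for which (\ref{eq1}) has exactly $M-1$ solutions, each with at most $(\rho_q-\frac2{5M})/\mu(D)$ nonzero entries.
\item For every $\varepsilon>0$ there is $\gamma=\gamma(q,\varepsilon)>0$ such that, for infinitely many $n$, some union $D$ of $q+1$ mutually unbiased bases of $\mathbb{R}^n$ satisfies $L(D,(\rho_q+\varepsilon)\sqrt n)\ge\gamma\sqrt n$.
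\end{enumerate}
\end{theorem}
\begin{corollary}
The list size in Problem~\ref{problem} is bounded if and only if $c<\rho_q$.
\end{corollary}
For two bases, the constant rises from $1$ for uniqueness to $\rho_1=\sqrt2$, the value that occurs in \cite{DL2014}. As $q\to\infty$, it rises from $0.5$ to $0.914\ldots$. We also note that $\rho_q$ exceeds by exactly $\frac12$ the constant in the condition of \cite{GN2003} for recovery by $\ell_1$ minimization. For fixed $q$, our bounds on the largest list size at $c=\rho_q-\varepsilon$ are $\Omega(1/\varepsilon)$ and $\exp(O(\varepsilon^{-6}))$. We do not determine its order of growth.

At the level where uniqueness first fails, we find the largest list size exactly.
\begin{theorem}\label{thm3}
Let $q\ge1$. Every union $D$ of $q+1$ orthonormal bases of $\mathbb{R}^n$ satisfies
\[L\Big(D,\Big(\frac12+\frac1{2q}\Big)\frac1{\mu(D)}\Big)\le2q+2.\]
For every positive integer $k$ and all $n\ge n_0(q,k)$, equality holds for some such $D$ with $\mu(D)=\frac1{2qk}$.
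\end{theorem}
Section~\ref{pre} collects some tools. The three theorems are proved in Sections~\ref{sec1}, \ref{sec2} and \ref{sec3}, respectively.

\section{Preliminaries}\label{pre}
We write $\one$ and $J$ for the all-one vector and matrix, and $\|\cdot\|$ for the operator norm. For a set $S$ of indices, $x_S$ agrees with $x$ on $S$ and vanishes on the complement $S^c$. Sums over $i\ne j$ run over ordered pairs.

Suppose that the columns of $D$ are partitioned into orthonormal sets, which we call classes $0,1,\dots,q$. Let $x^{(i)}$ be the part of $x$ on class $i$, and put $\mu=\mu(D)$ and $A=D^\top D-I$. The diagonal blocks of $A$ vanish, so
\begin{align}\label{eq3}
|\langle x,Ay\rangle|\le\mu\sum_{i\ne j}\|x^{(i)}\|_1\|y^{(j)}\|_1.
\end{align}
The following standard estimates imply (\ref{eq2}).
\begin{lemma}\label{basic}
For every $x$, we have $\|Dx\|_2^2\ge\|x\|_2^2-\frac{q\mu}{q+1}\|x\|_1^2$. If $Dz=0$, then
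\[z=-Az,\qquad\|z\|_\infty\le\mu\|z\|_1,\qquad\|z\|_2^2\le\frac{q\mu}{q+1}\|z\|_1^2.\]
\end{lemma}
\begin{proof}
The first claim follows from (\ref{eq3}) and $\sum_i\|x^{(i)}\|_1^2\ge\|x\|_1^2/(q+1)$. The others follow from the first, from $(I+A)z=0$, and from $|A_{uu'}|\le\mu$.
\end{proof}

The constant $\rho_q$ comes from the next lemma, a weighted inequality of Motzkin--Straus type \cite{MS1965}.
\begin{lemma}\label{quad}
Let $\alpha_i,\beta_i\ge0$ for $0\le i\le q$, with sums $\alpha$ and $\beta$. Then
\[\sum_{i\ne j}\beta_i\beta_j+4\sum_{i\ne j}\alpha_i\beta_j\le\frac{(\sqrt2\alpha+\beta)^2}{\rho_q}.\]
\end{lemma}
\begin{proof}
We may assume that $\beta_0$ is the smallest $\beta_i$. Put $s=\beta-\beta_0$ and $w=\sqrt2\alpha+\beta$. Then $\sum_{i\ne j}\alpha_i\beta_j\le\alpha s$, and the Cauchy--Schwarz inequality gives $\sum_{i\ne j}\beta_i\beta_j\le(1-\frac1q)s^2+2\beta_0s$. Since $4\alpha+2\beta_0\le2\sqrt2(w-s)$, the left side is at most
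\[\Big(1-\frac1q\Big)s^2+2\sqrt2(w-s)s=2\sqrt2ws-2\rho_qs^2\le\frac{w^2}{\rho_q}.\qedhere\]
\end{proof}

We also need to reduce the covariance of a distribution. Exponential reweighting is a known way to control covariances; see \cite{K2006,E2020}.
\begin{lemma}\label{tilt}
Let $Y\subset\mathbb{R}^N$ be a nonempty finite set of Euclidean diameter at most $1$, and let $\kappa>0$. There is a probability distribution $\pi$ on $Y$ such that $\pi(x)\le e^{1/\kappa}/|Y|$ for all $x\in Y$, and
\[\E_\pi\langle w,x-\E_\pi x\rangle^2\le\kappa\|w\|_2^2\quad\text{for all }w\in\mathbb{R}^N.\]
\end{lemma}
\begin{proof}
Translate $Y$ so that $0\in Y$. The function
\[\theta\mapsto\log\sum_{x\in Y}e^{\langle\theta,x\rangle}-\frac\kappa2\|\theta\|_2^2\]
tends to $-\infty$ at infinity, so it has a maximum point $\theta$. Let $\pi(x)$ be proportional to $e^{\langle\theta,x\rangle}$. The Hessian at $\theta$ is $\operatorname{Cov}_\pi(x)-\kappa I$ and is negative semidefinite, which proves the second claim. The gradient vanishes, so $\kappa\theta=\E_\pi x$ and $\|\theta\|_2\le1/\kappa$. Hence $\pi(x)\le e^{1/\kappa}\pi(x')$ for all $x,x'\in Y$. Averaging over $x'$ proves the first claim.
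\end{proof}

The last lemma allows us to specify an example by a Gram matrix.
\begin{lemma}\label{extend}
Let $G$ be a positive semidefinite block matrix whose $q+1$ diagonal blocks are identity matrices. Let $\mu>0$ be the largest modulus of its off-diagonal entries, and let $K$ be a positive integer. For all large $n$, there is a union $D$ of $q+1$ orthonormal bases of $\mathbb{R}^n$, with $\mu(D)=\mu$, which contains a family $U$ of columns with Gram matrix $G$. Moreover, $D$ can be chosen so that every $K$-sparse representation of a vector in the span of $U$ is supported on $U$.
\end{lemma}
\begin{proof}
Realize $G$ by vectors $U=U_0\cup\dots\cup U_q$ in $\mathbb{R}^n$. Complete each $U_i$ by a uniformly random orthonormal basis of $U_i^\perp$, independently for different $i$. Each new column is uniform on the unit sphere of a subspace of dimension at least $n-|U|$. By the spherical cap estimate \cite[Lemma 2.2]{B1997}, its inner product with a given column of another basis exceeds $\mu$ in modulus with probability at most $2e^{-(n-|U|)\mu^2/2}$. There are at most $(q+1)^2n^2$ pairs, so $\mu(D)=\mu$ with positive probability when $n$ is large.

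Now reveal any $K$ new columns one at a time. Given the earlier ones, the next is uniform on the unit sphere of a subspace of dimension at least $n-|U|-K$. For large $n$ this exceeds $|U|+K$, so the column almost surely lies outside the span of $U$ and the earlier ones. Thus, almost surely, any $K$ new columns are linearly independent modulo the span of $U$. This proves the last claim.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{sec1}
We work in a slightly more general setting. Throughout this section, the columns of $D$ are partitioned into $q+1$ orthonormal classes, $\mu=\mu(D)>0$, and $\|D\|^2\le\Lambda$. Then $\Lambda\ge1$ and $\|A\|\le\Lambda$. Fix a signal $v$ and $0<\varepsilon\le\frac12$, put $K=(\rho_q-\varepsilon)/\mu$, and let $X$ be the set of $K$-sparse representations of $v$. Note that $\mu K\le\rho_q\le\sqrt2$.

We will show that every finite subset of $X$ has a large part of much smaller diameter, and that this shrinking can be repeated only a bounded number of times. We begin by comparing a sparse representation with an arbitrary one. For an index set $T$, let $A_T$ be obtained from $A$ by replacing all entries outside $T\times T$ by zero.

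\begin{lemma}\label{key}
Let $x\in X$ have support $S$, let $Dy=v$, and put $z=x-y$. Let $T$ be any index set, let $\sigma=(\operatorname{sgn}y)_T$, and put
\[\delta=|\langle\sigma,z\rangle|+\max_i|\langle\sigma^{(i)},z\rangle|.\]
Then
\[\varepsilon\|z_S\|_2\le2\big(\|A_Tz\|_2+\Lambda\|y_{T^c}\|_2+\sqrt\mu\,\delta\big).\]
\end{lemma}
\begin{proof}
Write $z=f+g+h+w$, where
\[f=z_{S\setminus T},\qquad g=z_{S\cap T},\qquad h=z_{T\setminus S},\qquad w=z_{(S\cup T)^c}.\]
Put $\alpha_i=\|g^{(i)}\|_1$ and $\beta_i=\|f^{(i)}\|_1$, with sums $\alpha$ and $\beta$. Outside $S$ we have $z=-y$. Hence $\|w\|_2\le\|y_{T^c}\|_2$ and
\[\|h^{(i)}\|_1=-\langle\sigma^{(i)},h\rangle=\langle\sigma^{(i)},g\rangle-\langle\sigma^{(i)},z\rangle\le\alpha_i-\langle\sigma^{(i)},z\rangle.\]
For each fixed $j$, this gives
\begin{align}\label{eq4}
\sum_{i:\,i\ne j}\|h^{(i)}\|_1\le\sum_{i:\,i\ne j}\alpha_i+\delta.
\end{align}
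Take the inner product of $z=-Az$ with $g$ and with $f$. Using $\langle g,A(g+h)\rangle=\langle g,A_Tz\rangle$, (\ref{eq3}) and (\ref{eq4}), we get
\begin{align*}
\|g\|_2^2&\le\mu\sum_{i\ne j}\alpha_i\beta_j-\langle g,A_Tz\rangle-\langle g,Aw\rangle,\\
\|f\|_2^2&\le\mu\sum_{i\ne j}\beta_i\beta_j+2\mu\sum_{i\ne j}\alpha_i\beta_j+\mu\beta\delta-\langle f,Aw\rangle.
\end{align*}
Let $R=\|\sqrt2g+f\|_2$, so that $R^2=2\|g\|_2^2+\|f\|_2^2$. Add twice the first inequality to the second. By Lemma~\ref{quad},
\[R^2\le\frac\mu{\rho_q}(\sqrt2\alpha+\beta)^2+2\|g\|_2\|A_Tz\|_2+\Lambda\|2g+f\|_2\|y_{T^c}\|_2+\mu\beta\delta.\]
Since $|S|\le K$, we have $\sqrt2\alpha+\beta=\|\sqrt2g+f\|_1\le\sqrt KR$. In particular, $\mu\beta\le\sqrt{2\mu}R$. Both $2\|g\|_2$ and $\|2g+f\|_2$ are at most $\sqrt2R$. As $1-\mu K/\rho_q=\varepsilon/\rho_q$, it follows that
\[\frac\varepsilon{\rho_q}R^2\le\sqrt2R\big(\|A_Tz\|_2+\Lambda\|y_{T^c}\|_2+\sqrt\mu\,\delta\big).\]
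Finally, $\|z_S\|_2\le R$ and $\rho_q\le\sqrt2$.
\end{proof}

Next we make the three error terms small. We take for $y$ a weighted mean of sparse representations, and for $T$ the set of indices that they use often. Put
\[Q=2\exp(400^6\Lambda^4\varepsilon^{-6}).\]
\begin{lemma}\label{shrink}
Let $Y\subseteq X$ be a finite set of $\ell_1$ diameter $\Delta>0$. Then $Y$ has a subset of size at least $|Y|/Q$ and $\ell_1$ diameter at most $\Delta/4$.
\end{lemma}
\begin{proof}
After scaling $v$, we may assume that $\Delta=\mu^{-1/2}$. By Lemma~\ref{basic}, $Y$ then has Euclidean diameter at most $1$. Put
\[\tau=\Big(\frac\varepsilon{400\Lambda}\Big)^2,\qquad\kappa=\Lambda^2\tau^3,\]
so that $Q=2e^{1/\kappa}$. Let $x\in Y$ be random with the distribution $\pi$ of Lemma~\ref{tilt}, and let $S$ be its support. Put $y=\E x$ and $z=x-y$. Then $Dy=v$ and $\|z\|_2\le1$.

Let $p_u$ be the probability that $u\in S$, and let $T=\{u:p_u>\tau\}$. Since $\sum_up_u\le K$, we have $\mu|T|\le2/\tau$. Since $\E z_u=0$, and $z_u=-y_u$ whenever $u\notin S$, we also have
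\begin{align}\label{eq5}
(1-p_u)y_u=\E\big[z_u1_{\{u\in S\}}\big].
\end{align}
For $u\notin T$, (\ref{eq5}) and the Cauchy--Schwarz inequality give $y_u^2\le4\tau\E z_u^2$. Hence
\[\Lambda\|y_{T^c}\|_2\le2\Lambda\sqrt\tau.\]
The covariance bound of Lemma~\ref{tilt}, applied to each row of $A_T$, gives
\[\E\|A_Tz\|_2\le\sqrt\kappa\,\mu|T|\le2\Lambda\sqrt\tau.\]
The vector $\sigma=(\operatorname{sgn}y)_T$ is not random. By the same bound, both $\E\langle\sigma,z\rangle^2$ and $\sum_i\E\langle\sigma^{(i)},z\rangle^2$ are at most $\kappa|T|$. Therefore
\[\sqrt\mu\,\E\delta\le2\sqrt{\kappa\mu|T|}\le2\sqrt2\Lambda\tau\le\Lambda\sqrt\tau.\]
Lemma~\ref{key} now yields $\E\|z_S\|_2\le10\Lambda\sqrt\tau/\varepsilon=1/40$.

By (\ref{eq5}) again, $\E\|z_{S^c}\|_1=\sum_u(1-p_u)|y_u|\le\E\|z_S\|_1$. Thus
\[\E\|z\|_1\le2\sqrt K\,\E\|z_S\|_2\le\frac{2^{1/4}}{20}\Delta<\frac\Delta{16}.\]
By Markov's inequality, the set $Y'=\{x\in Y:\|x-y\|_1\le\Delta/8\}$ satisfies
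\[\frac12\le\pi(Y')\le e^{1/\kappa}\frac{|Y'|}{|Y|}.\]
So $Y'$ has the required properties.
\end{proof}

The distances from a sparse representation to the others occupy only a bounded number of scales.
\begin{lemma}\label{scales}
Let $x^*,x_1,\dots,x_r\in X$, and put $s_j=\|x_j-x^*\|_1$. If all $s_j$ are positive and $s_{j+1}\le s_j/2$ for $j<r$, then $r\le70$.
\end{lemma}
\begin{proof}
Fix $j$, let $S$ be the support of $x_j$, and put $z=x_j-x^*$. Since $\frac q{q+1}\rho_q\le\sqrt2-\frac12<0.96^2$, Lemma~\ref{basic} gives
\[\|z_S\|_1\le\sqrt K\|z\|_2\le0.96s_j.\]
For $u\notin S$, the same lemma gives $|x_u^*|=|z_u|\le\mu s_j$. Hence
\[0.04\le\sum_{u:\,|x_u^*|\le\mu s_j}\frac{|x_u^*|}{s_j}.\]
Sum over $j$. The terms belonging to a fixed $u$ in the support of $x^*$ are at most $\mu$ and at least double at each step, so their sum is at most $2\mu$. Thus $0.04r\le2\mu K\le2\sqrt2$, and $r\le70$.
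\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Suppose that $X$ has a finite subset $Y_1$ with $|Y_1|>Q^{70}$. By Lemma~\ref{shrink}, there are sets $Y_1\supseteq\dots\supseteq Y_{71}$, with $|Y_j|>Q^{71-j}\ge1$, whose $\ell_1$ diameters satisfy $0<\Delta_{j+1}\le\Delta_j/4$. Fix $x^*\in Y_{71}$. For each $j$, choose $x_j\in Y_j$ with $s_j=\|x_j-x^*\|_1\ge\Delta_j/2$. Then $s_{j+1}\le\Delta_{j+1}\le s_j/2$, contrary to Lemma~\ref{scales}. Hence $|X|\le Q^{70}$. For a union of $q+1$ orthonormal bases we have $DD^\top=(q+1)I$, so we may take $\Lambda=q+1\le2q$.
\end{proof}

Any dictionary can be partitioned into classes of size one, and $\rho_q>\sqrt2-\frac12$ for all $q$. So the same proof gives the following.
\begin{corollary}
Let $D$ be a dictionary with $\mu(D)>0$ and $\|D\|^2\le\Lambda$, and let $0<\varepsilon\le\frac12$. Then $L(D,(\sqrt2-\frac12-\varepsilon)/\mu(D))\le\exp(C\Lambda^4\varepsilon^{-6})$, where $C$ is an absolute constant.
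\end{corollary}

\section{Proof of Theorem \ref{thm2}}\label{sec2}
Both constructions follow the equality case of Lemma~\ref{quad}. Each representation uses about half of a common set of columns in basis $0$, together with columns of its own in the other $q$ bases. Null vectors with unequal parts in two bases were used by Feuer and Nemirovski \cite{FN2003} to obtain sharp examples for $\ell_1$ minimization. Below, $H_r$ denotes a Hadamard matrix of order $r$ whose first row and first column are all ones.

\begin{proof}[Proof of Theorem \ref{thm2}, part 1)]
Let $r,k$ be positive integers, to be chosen later. Delete the first row of $H_M$ and repeat each remaining row $r$ times. The resulting matrix $W$ satisfies $W^\top W=r(MI-J)$. Its first column is $\one$, and each other column has exactly $r(M/2-1)$ entries equal to $1$.

Class $0$ is indexed by the rows of $W$. For $1\le i\le q$, class $i$ is indexed by the triples $(i,j,s)$ with $1\le j\le M$ and $1\le s\le k$. We call $j$ the label of the triple. Let $P$ be the $M\times qkM$ matrix whose $j$-th row is the indicator of the triples with label $j$. Let $F$ be the adjacency matrix of the graph that joins two triples when they have the same label and different classes. Then
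\[PP^\top=qkI,\qquad FP^\top=(q-1)kP^\top.\]
Also, $P^\top P-F$ is a direct sum of all-one matrices, so it is positive semidefinite. Let $\mu$ be the positive root of
\begin{align}\label{eq6}
(q-1)k\mu+qkrM\mu^2=1,
\end{align}
and put
\[G=\begin{pmatrix}I&-\mu WP\\-\mu P^\top W^\top&I-\mu F\end{pmatrix}.\]
The $q+1$ diagonal blocks of $G$ are identity matrices, and its off-diagonal entries are $0$ and $\pm\mu$.

The Schur complement of the upper left block is $Z=I-\mu F-\mu^2rP^\top(MI-J)P$. By (\ref{eq6}),
\[ZP^\top\lambda=\mu^2rqkP^\top J\lambda\qquad(\lambda\in\mathbb{R}^M).\]
Thus $Z$ preserves the range of $P^\top$ and is positive semidefinite on it. On the orthogonal complement $\ker(P)$, we have $\langle w,Fw\rangle\le0$ and hence $\langle w,Zw\rangle\ge\|w\|_2^2$. It follows that $G$ is positive semidefinite and, with $b=qk\mu$,
\[\ker(G)=\Big\{(bW\lambda,P^\top\lambda):\ \sum_j\lambda_j=0\Big\}.\]

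Let $a=rM\mu/2$. Then (\ref{eq6}) reads $(1-\frac1q)b+2ab=1$. So $(a,b)$ is a continuous function of the ratio $a/b=rM/(2qk)$, which can be any positive rational number. The pair
\[a_0=\frac1{\sqrt2}-\frac12+\frac1{2q},\qquad b_0=\frac1{\sqrt2}\]
satisfies the same equation, with $a_0+b_0=\rho_q$ and $\frac15<a_0\le b_0$. Choose $r,k$ so that $a/b$ is at most $a_0/b_0$ and sufficiently close to it. Then $K=r(M/2-1)+qk$ satisfies
\[K<2qk,\qquad\mu K=a+b-\frac{2a}M\le\rho_q-\frac2{5M}.\]

Take $D$ and $U$ from Lemma~\ref{extend}. The vectors
\[x(\lambda)=\big(b(\one+W\lambda),P^\top\lambda\big),\qquad\sum_j\lambda_j=1,\]
form a coset of $\ker(G)$. Hence they are exactly the representations supported on $U$ of one signal $v$, and they include all its $K$-sparse representations. For $2\le j\le M$ we have $\|x(e_j)\|_0=K$, while $\|x(e_1)\|_0=r(M-1)+qk>K$. Every other $\lambda$ has at least two nonzero entries, and then $\|x(\lambda)\|_0\ge2qk>K$. So the solutions of (\ref{eq1}) are exactly $x(e_2),\dots,x(e_M)$.
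\end{proof}

For the second part we use nets. A $(q+1)$-net of order $m$ consists of $m^2$ points and $q+1$ partitions of them, called classes, into lines of size $m$, such that lines from different classes meet in exactly one point. For fixed $q$, such nets exist for all large $m$ \cite{CES1960}.

Place on each line a Hadamard matrix of order $m$, with its columns indexed by the points of that line. Divide the rows by $\sqrt m$ and extend them by zero. Each class then gives an orthonormal basis of $\mathbb{R}^{m^2}$, and vectors from different classes have inner product $\pm1/m$. This construction of mutually unbiased bases is due to Wocjan and Beth \cite{WB2005}. The idea of obtaining null vectors from lines that cancel in pairs at their common points appears in \cite{SYSL2022}.

\begin{lemma}\label{net}
Let $s<t$ be orders of Hadamard matrices with $q\mid s$. Let $M$ be a sufficiently large power of two, and put $m=2stM$. Then some union $D$ of $q+1$ mutually unbiased bases of $\mathbb{R}^{m^2}$ satisfies
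\[L\Big(D,\Big(\frac st+\frac t{2s}-\frac12+\frac1{2q}\Big)m\Big)\ge M.\]
\end{lemma}
\begin{proof}
Take a $(q+1)$-net of order $m$. Put $r=t-(q-1)s/q$, so that $1\le r\le t$, and fix a set $\mathcal F_0$ of $r$ lines of class $0$. We choose disjoint sets $\mathcal F_1,\dots,\mathcal F_M$, each containing $s/q$ lines from each of the classes $1,\dots,q$, such that:
\begin{itemize}
\item[(a)] for each $j$, no point lies on three lines of $\mathcal F_0\cup\mathcal F_j$;
\item[(b)] no point of a line in $\mathcal F_0$ lies on two lines of $\mathcal F_1\cup\dots\cup\mathcal F_M$.
\end{itemize}
This can be done one line at a time. A new line for $\mathcal F_j$ must avoid the points where previously chosen lines cross the lines of $\mathcal F_0$, and the points where two lines already in $\mathcal F_j$ meet. There are at most $rsM+s^2<m$ such points. Each excludes only one of the $m$ lines in the required class.

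Let $X_j$ be the set of points that lie on two lines of $\mathcal F_0\cup\mathcal F_j$. By (a), a line of $\mathcal F_0$ contains $s$ points of $X_j$, and a line of $\mathcal F_j$ contains $r+(q-1)s/q=t$ of them. For $\ell\in\mathcal F_0\cup\mathcal F_j$, define a vector $\phi_{j,\ell}$ with support $\ell\cap X_j$. Its value at a point is $1$ if $\ell$ has the smaller class number of the two lines through that point, and $-1$ otherwise. Then
\begin{align}\label{eq7}
\sum_{\ell\in\mathcal F_0\cup\mathcal F_j}\phi_{j,\ell}=0.
\end{align}

We now choose the Hadamard matrices. For $d\in\{s,t\}$, the number $m/d$ is the order of a Hadamard matrix. The columns of $H_d\otimes H_{m/d}$ fall into $m/d$ groups of size $d$, according to their second index. By orthogonality of the columns of $H_{m/d}$, the indicator of group $g$ equals
\begin{align}\label{eq8}
\frac dm\sum_{i=1}^{m/d}H_{m/d}(i,g)\cdot\big(\text{row }(1,i)\text{ of }H_d\otimes H_{m/d}\big).
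\end{align}
On a line $\ell\in\mathcal F_j$ with $j\ge1$, use $d=t$. Identify $\ell\cap X_j$ with the first group, and multiply the columns of this group by the signs of $\phi_{j,\ell}$. By (\ref{eq8}), $\phi_{j,\ell}$ is a combination of $m/t$ dictionary vectors on $\ell$.

On a line $\ell\in\mathcal F_0$, use $d=s$, and identify $\ell\cap X_j$ with group $j+1$ for $1\le j\le M$. This is possible because these sets are disjoint by (b), and $M+1\le m/s$. By (\ref{eq8}), all the vectors $\phi_{j,\ell}$ are combinations of the same $m/s$ dictionary vectors on $\ell$. The coefficients are $\pm s/\sqrt m$, and for each $j$ exactly half of them are negative. On the remaining lines, use any Hadamard matrix of order $m$.

Let $T$ index the $rm/s$ dictionary vectors used on the lines of $\mathcal F_0$. After scaling, (\ref{eq7}) gives distinct vectors $z_1,\dots,z_M\in\ker(D)$. Each equals $1$ on half of $T$ and $-1$ on the other half, and has $sm/t$ nonzero entries outside $T$. The vectors $\one_T+z_j$ therefore represent the same signal, and
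\[\|\one_T+z_j\|_0=\frac{sm}t+\frac{rm}{2s}=\Big(\frac st+\frac t{2s}-\frac12+\frac1{2q}\Big)m.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}, part 2)]
A Hadamard matrix of order $p+1$ exists for every prime $p\equiv3\pmod4$ \cite{P1933}. By the prime number theorem for arithmetic progressions, there are primes $p,p'\equiv-1\pmod{4q}$ with $(p'+1)/(p+1)$ arbitrarily close to $\sqrt2$. Choose them so that $s=p+1$ and $t=p'+1$ satisfy $s<t$ and $\frac st+\frac t{2s}\le\sqrt2+\varepsilon$. Lemma~\ref{net} gives the claim with $n=m^2$ and $\gamma=\frac1{2st}$.
\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{sec3}
In this section, $D$ is a union of $q+1$ orthonormal bases and $\eta_0=(1+\frac1q)/\mu(D)$. We first prove an uncertainty principle for any number of disjoint representations.
\begin{lemma}\label{disjoint}
If $x_1,\dots,x_M$ are representations of $v\ne0$ with pairwise disjoint supports, then
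\[\sum_{j=1}^M\|x_j\|_0\ge(M-q-1)\eta_0.\]
\end{lemma}
\begin{proof}
Assume that $\|v\|_2=1$. Let $S_j$ be the support of $x_j$, and put $y=D^\top v$, so that $\|y\|_2^2=q+1$. We have $1=\langle x_j,y\rangle\le\|x_j\|_2\|y_{S_j}\|_2$. Lemma~\ref{basic} gives $1\ge(1-|S_j|/\eta_0)\|x_j\|_2^2$. Hence
\[q+1\ge\sum_{j=1}^M\|y_{S_j}\|_2^2\ge\sum_{j=1}^M\frac1{\|x_j\|_2^2}\ge\sum_{j=1}^M\Big(1-\frac{|S_j|}{\eta_0}\Big).\qedhere\]
\end{proof}

This inequality is sharp for every $M\ge2q+2$.
\begin{lemma}\label{equal}
Let $M\ge2q+2$ and $k\ge1$ be integers. For all large $n$, there is a union $D$ of $q+1$ orthonormal bases of $\mathbb{R}^n$, with $\mu(D)=\frac{M-q-1}{qkM}$, in which some $v\ne0$ has $M$ representations with pairwise disjoint supports of size $(q+1)k=(1-\frac{q+1}M)\eta_0$.
\end{lemma}
\begin{proof}
Put
\[E=\frac{q+1}{qM}J_M-\frac1qI_M,\qquad G=I+(J_{q+1}-I_{q+1})\otimes E\otimes\frac1kJ_k.\]
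The $q+1$ diagonal blocks of $G$ are identity matrices. The entries of the other blocks are $-\frac{M-q-1}{qkM}$ and $\frac{q+1}{qkM}$. As $M\ge2q+2$, their largest modulus is $\frac{M-q-1}{qkM}$.

The eigenvalues of the three tensor factors lie in $\{q,-1\}$, $\{1,-\frac1q\}$ and $\{1,0\}$, respectively. Every product of these is at least $-1$, so $G$ is positive semidefinite. Take $D$ from Lemma~\ref{extend}, and put $x_j=\one\otimes e_j\otimes\one$. Then $G(x_j-x_{j'})=0$, so all $x_j$ represent the same signal $v$. Their sum is an eigenvector of $G$ with eigenvalue $q+1$, so $v\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $x_1,\dots,x_M$ be distinct $(\eta_0/2)$-sparse representations of $v$. If $v=0$, then $M\le1$ by (\ref{eq2}). Suppose that $v\ne0$. By (\ref{eq2}), any two of the supports have a union of size at least $\eta_0$, so they are disjoint. Lemma~\ref{disjoint} gives $M\eta_0/2\ge(M-q-1)\eta_0$, that is, $M\le2q+2$. Conversely, Lemma~\ref{equal} with $M=2q+2$ gives a dictionary with $\mu(D)=\frac1{2qk}$ and a signal with $2q+2$ representations, each having $\eta_0/2$ terms.
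\end{proof}

\end{document}
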